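# On Clones and Team Stability: How Many Partners Must Leave?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When members of one population form pairs and utility is transferable, duplicating every individual guarantees a stable matching. We measure how much of this survives when teams have up to $k$ members and clones may be teammates. With $k$ copies of every individual, the largest share of the population that can always be kept in an exactly stable matching is $(1+o(1))/\log_2 k$. More generally, if every type has at least $r$ members, we determine the worst-case number of individuals who must leave for each one who stays. Our formula is correct up to absolute constants for all $k$ and $r$. It is asymptotically exact whenever both it and $r$ tend to infinity.

## 1 Introduction

Since Becker (1973) and Shapley and Shubik (1971), matching with transferable utility has been a standard way to study how people combine their human capital. Professional partnerships fit the classical model imperfectly. Their members come from a single population rather than from two sides of a market, and a stable matching may then fail to exist.

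Chiappori, Galichon and Salanié (2019, hereafter CGS) show that this failure is mild for partnerships of two. A stable matching exists whenever every type has an even number of members. Cloning each individual therefore restores existence, and so does excluding at most one individual per type. CGS conjecture that their cloning technique carries over to larger teams, and they suggest that partnerships of close substitutes should be rather stable.

This paper determines how far these conclusions extend. Teams have at most $k$ members, every type has at least $r$ members, and the surplus is arbitrary. A regulator may exclude anyone she likes, after which the others rematch and renegotiate freely. What share of the population can she be sure to keep in a stable matching?

For $k=r=2$, cloning lets her keep everybody. The literal analogue for larger teams is to make $k$ copies of every individual. We show that the guaranteed share is then

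$$\frac{1+o(1)}{\log_2 k}.$$

With fewer copies it falls quickly. It is asymptotic to $1/(2d+\log_2k)$ when $r=k-d$ and $0\le d=o(k)$. It is asymptotic to $2/k$ throughout the range $1\ll r\le k/2$, where additional substitutes thus have no first-order value. On the other hand, the share tends to one when $r/k\to\infty$. Theorem 5 covers all these regimes.

The negative results come from explicit markets in which *no two teams can coexist*, whoever is excluded and however the surplus is divided. The positive results show that no market is asymptotically worse.

**Existing literature.** For pairs, Ahmadian, Hosseinzadeh and Sanità (2018) and Koh and Sanità (2020) find a smallest set of players whose removal restores stability. For larger teams, Kaneko and Wooders (1982) and Kovalenkov and Wooders (2003) prove that approximate cores are nonempty when the population is large relative to the number of types and the size of teams. Wang (2020) treats a continuum of players. Bachrach et al. (2009) bound the subsidy that stabilizes a game when nobody is excluded.

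That exact existence can fail after cloning is not surprising, since three-way transportation polytopes can have vertices with arbitrary denominators (De Loera and Onn 2006). Our subject is the size of the failure. A gap between an integer program and its relaxation does not settle it, because every exclusion creates a new market with new payoffs.

Our positive results round a packing program. The closest result is due to Chekuri, Quanrud and Torres (2020). Combined with duality, it guarantees a share of order $\varepsilon^2$ when $r=(1+\varepsilon)k$. We show that the right order for small $\varepsilon$ is $1/\log(1/\varepsilon)$.

We borrow several ideas from that literature. The rule for discarding sampled teams in Lemma A.2 is that of Chekuri, Quanrud and Torres. Sampling first and resolving large conflicts afterwards follows Brubach et al. (2020). The circular pattern in our examples appears in an integrality gap of Bansal et al. (2012). We also use the classical arguments of Turán (1941), Caro (1979) and Wei (1981) on independent sets. As far as we know, the formula for the guaranteed share, the markets that attain it, and the averaging over scales that yields the constant in $\log_2k$ are new.

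## 2 A Simple Example

### 2.1 Three Clones, Teams of Three

Take three identical juniors and three identical seniors. Everybody needs an office, and there are two kinds:

- a junior office costs 1 and holds up to three juniors;
- a senior office costs 3 and holds one or two seniors, together with at most one junior.

The surplus of a team is the rent it saves relative to working alone. Its members divide the rent as they wish. An outcome is stable if no group could rent an office for less than its members currently pay.

Exclude any set of individuals, and suppose that the others occupy at least two offices in a stable outcome. Consider two of these offices.

If both are junior offices, their occupants gain by merging.

If both are senior offices, one of them has a single senior. In the other, some senior pays a positive rent, since a junior never pays more than 1. The first office gains by recruiting her.

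If there is one office of each kind, some junior $i$ pays a positive rent in the junior office. The senior office must already have a junior $j$ who pays at least as much, or it would recruit $i$. But then the junior office has a free seat, and it gains by recruiting $j$.

A stable outcome therefore has only one office. Although each individual comes in three copies, half of the population must leave.

### 2.2 Ladders and Circles

The example works because a senior office can hire enough juniors to keep a junior office from filling up. The same device can be repeated on a ladder of types with $k$ members each.

Suppose that a full office of some type leaves $q-1$ members of that type outside. An office higher on the ladder keeps it from filling up by reserving $q$ seats for that type. These seats in turn displace members of the higher type. The reservations double at each step, so the ladder has about $\log_2k$ steps.

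When types have only $r=k-d$ members, each office has $d$ spare seats. We can then place $2d+1$ types on a circle at the foot of the ladder, and let each reserve one seat for each of the next $d$ types. This accounts for the sum $2d+\log_2k$.

## 3 The Formal Setting

### 3.1 Teams and Stability

Fix $k\ge2$. A *market* has a finite set of types $\mathcal X$, with $n_x$ individuals of type $x$ and $N=\sum_xn_x$ in total. A *team* is described by a nonzero vector $a\in\mathbb N^{\mathcal X}$ with $a\le n$ and $|a|=\sum_xa_x\le k$. It generates a surplus $\Phi_a\in\mathbb R$. A single individual counts as a team and has surplus zero. For a nonempty set $A$ of at most $k$ individuals, $\Phi_A$ denotes the surplus of the corresponding vector.

An *outcome* for a nonempty subpopulation is a partition of it into teams, together with payoffs $u_i$ that add up to the surplus in each team. It is *stable* if

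$$\sum_{i\in A}u_i\ge\Phi_A$$

for every nonempty set $A$ of at most $k$ members of the subpopulation. In particular, $u_i\ge0$.

Let $S$ be the largest size of a subpopulation that has a stable outcome. The *exclusion ratio* is

$$\mathcal E(k,r)=\sup\frac{N-S}{S},$$

where the supremum is over all markets with $n_x\ge r$ for every $x$. It is nonincreasing in the integer $r\ge1$. The share of the population that can always be kept is $1/(1+\mathcal E(k,r))$.

We will compare $\mathcal E(k,r)$ with $\Lambda=\Lambda(k,r)=h+L$, where

$$
h=\begin{cases}k/2&\text{if } r\le k/2,\\ 2r(k-r)/k&\text{if } k/2\le r\le k,\\ 0&\text{if } r\ge k,\end{cases}
\qquad
L=\begin{cases}\log_2r&\text{if } r\le k,\\[2pt] \log_2\dfrac{r}{r-k+1}&\text{if } r\ge k.\end{cases}
$$

Throughout, $d=k-r$, which may be negative, and $y^+=\max(y,0)$.

### 3.2 Markets with Room for One Team

Set $(m_0,q)=(2d+1,\,d+2)$ if $d\ge0$, and $(m_0,q)=(0,\,1-d)$ if $d<0$. Let

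$$m_1=\left\lfloor\log_2\frac{r+1}{q}\right\rfloor^+ .$$

The numbers $m_0$ and $m_1$ count the types on the circle and on the ladder.

**Theorem 1.** *If $m_0+m_1\ge1$, there is a market with $m_0+m_1$ types and exactly $r$ individuals of each type in which every stable outcome of every subpopulation consists of one team. In particular, $S\le k$.*

*Proof.* See appendix. ∎

For $k=2$ and $r=1$, this is a three-person cycle like the one in CGS. For $k=r=3$, it is the example of Section 2. For $r=k$, it has $k\lfloor\log_2(k+1)\rfloor$ individuals, of whom at most $k$ can stay.

These markets are not knife-edge cases. The set of surpluses for which a given subpopulation has a stable outcome is closed, so the bound $S\le k$ survives small perturbations. Placing independent copies side by side makes the population arbitrarily large without changing $S/N$.

**Corollary 2.** *For all $k\ge2$ and $r\ge1$,*

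$$\mathcal E(k,r)\ge\Lambda-\log_2(\Lambda+2)-2 .$$

*Proof.* See appendix. ∎

### 3.3 A Matching Guarantee

One might hope to build worse markets by using finer ladders, or by letting several teams jointly crowd out another. The next result shows that this gains nothing to first order.

**Theorem 3.** *If $r\le2k$ and $0<\eta\le1/100$, then*

$$1+\mathcal E(k,r)\le\left(1+50\eta+\frac{82}{\eta^{11}r}\right)\Lambda+\frac{129}{\eta^3}.$$

*Proof.* See appendix. ∎

The payoffs constructed in the proof depend only on types. If the excluded individuals are compensated with the payoff of their type, as in CGS, no team of the original population can block.

## 4 From Few Clones to Many

When types are much larger than teams, a standard rounding argument is enough. For $k=2$, the first statement below is the bound of CGS.

**Proposition 4.** *In every market, $S\ge N-(k-1)|\mathcal X|$. For $r\ge k$,*

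$$\frac{k-1}{r}\le\mathcal E(k,r)\le\frac{k-1}{r-k+1}.$$

*Proof.* See appendix. ∎

Together, these bounds give our main result.

**Theorem 5.**

*(i) There are absolute constants $c,C>0$ such that $c\Lambda(k,r)\le\mathcal E(k,r)\le C\Lambda(k,r)$ for all $k\ge2$ and $r\ge1$.*

*(ii) Along every sequence of pairs $(k,r)$ with $r\to\infty$ and $\Lambda(k,r)\to\infty$,*

$$\frac{\mathcal E(k,r)}{\Lambda(k,r)}\longrightarrow1 .$$

*Proof.* See appendix. ∎

The table spells out Theorem 5(ii) and Proposition 4 as $k\to\infty$.

| Minimum size of a type | Share that can always be kept |
|---|---|
| $r\to\infty$, $r\le k/2$ | $(2+o(1))/k$ |
| $r\sim\gamma k$, $1/2\le\gamma<1$ | $(1+o(1))/(2\gamma(1-\gamma)k)$ |
| $r=k-d$, $0\le d=o(k)$ | $(1+o(1))/(2d+\log_2k)$ |
| $r=k+e$, $0\le e=o(k)$ | $(1+o(1))/\log_2(k/(e+1))$ |
| $r/k\to\infty$ | $1-(1+o(1))(k-1)/r$ |

## 5 Conclusion

Substitutes protect partnerships against instability only when they are numerous relative to the size of a team. A share bounded away from zero can be guaranteed, as teams grow, exactly when $r/k$ eventually stays above some constant greater than one. The positive results also cover teams with distinct roles: as in CGS, one maximizes the surplus of each team over the assignments of roles.

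These are worst-case statements about exact stability and head counts. Our examples rely on teams that employ many members of one type, as specialized practices do. We have not determined the leading constant when $r$ stays bounded, or when $r/k$ converges to a finite limit above one. In these two cases Theorem 5 gives only the order of magnitude.

## A Appendix: Proofs

The positive results start from a fractional matching. Call a list of teams, with repetitions allowed, a *packing* if their sum is at most $n$. Its *size* is the number of individuals it employs.

**Lemma A.1.** *There are weights $\lambda_a\ge0$, at most $|\mathcal X|$ of them positive, such that $\sum_a\lambda_aa=n$ and every packing made of teams of positive weight has size at most $S$.*

*Proof.* Maximize $\sum_a\lambda_a\Phi_a$ subject to $\lambda\ge0$ and $\sum_a\lambda_aa=n$. The feasible set is bounded, and it is nonempty because singles are teams. Let $\lambda$ be a basic optimal solution and $(u_x)$ an optimal dual solution. Then $\sum_xa_xu_x\ge\Phi_a$ for every team, with equality if $\lambda_a>0$. Given a packing of such teams, keep only the individuals it employs and pay $u_x$ to those of type $x$. This outcome is stable. ∎

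### A.1 Proof of Theorem 1

**The market.** There are $m_0$ *junior* types, indexed by the integers modulo $m_0$ (none if $m_0=0$), and $m_1$ *senior* types, with ranks $z=1,\dots,m_1$. Each type has $r$ members. Each type $x$ has a quota $q_x$, a capacity $c_x=r+1-q_x$ and a rent $K_x$:

- for a junior type, $q_x=1$ and $K_x=1$;
- for the senior type of rank $z$, $q_x=2^{z-1}q$ and $K_x=k^z$.

The definition of $m_1$ ensures that $1\le q_x\le c_x$.

Write $x\succ y$ if both types are junior and $y\in\{x+1,\dots,x+d\}$, or if $x$ is senior and $y$ is junior or of lower rank. For distinct types, exactly one of $x\succ y$ and $y\succ x$ holds.

A vector $a$ is *led by* $x$ if

$$1\le a_x\le c_x,\qquad a_y\le q_y\ \text{ when }x\succ y,\qquad a_y=0\ \text{ for all other }y\ne x.$$

A vector has at most one leader. If the leader is junior, then $|a|\le r+d=k$. If it is senior of rank $z$, then

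$$|a|\le(r+1-2^{z-1}q)+(2^{z-1}-1)q+m_0=r+1-q+m_0=k.$$

Every vector with a leader is therefore a team. Set $\Phi_a=\sum_ya_yK_y-K_x$ if $a$ is led by $x$, and $\Phi_a=-1$ if $a$ has no leader. Singles have surplus zero, as required.

Consider a stable outcome of some subpopulation. Payoffs are nonnegative, so every team that forms has a leader. For an individual $i$ of type $y$, let $\pi_i=K_y-u_i\le K_y$ be the rent she pays, and write $\pi(A)=\sum_{i\in A}\pi_i$. Stability gives

$$\pi(A)\le K_x\quad\text{for every set $A$ in the subpopulation that is led by }x,\tag{1}$$

with equality for the teams that form.

**Step 1.** *Every team that forms contains a set $A$, led by some type $x$, such that $\pi(A)=K_x$ and some member of $A$ of type $x$ pays a positive rent.*

If the team is led by the senior type of rank $z$, take the whole team. Its members of other types pay at most $(k-1)k^{z-1}<k^z$ in total, so a member of the leading type pays a positive rent.

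If the team is led by a junior type $x'$, let $A$ consist of its members who pay a positive rent. Then $\pi(A)\ge1$. The set $A$ is led by the first of $x',x'+1,\dots,x'+d$ that occurs in it. Hence $\pi(A)=1$ by (1).

**Step 2.** Suppose that two teams form. Step 1 gives disjoint sets $A$ and $B$, led by $x$ and $y$ respectively. We may assume that $x=y$ or $x\succ y$. Choose $i\in B$ of type $y$ with $\pi_i>0$.

By (1), $A\cup\{i\}$ is not led by $x$. So $A$ already has its maximal number of members of type $y$, which is $c_y$ if $x=y$ and $q_y$ otherwise. In both cases it has at least $q_y\ge1$ of them. Let $j$ be one.

Replacing $j$ by $i$ in $A$ gives a set led by $x$, so (1) implies $\pi_j\ge\pi_i>0$. Moreover, $B$ has at most $r-q_y=c_y-1$ members of type $y$. Thus $B\cup\{j\}$ is led by $y$ and pays $K_y+\pi_j>K_y$. This contradicts (1). ∎

### A.2 Proof of Corollary 2

Theorem 1 gives $1+\mathcal E(k,r)\ge r(m_0+m_1)/k$. This also holds trivially if $m_0+m_1=0$.

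If $r>k$, the right-hand side is at least $m_1\ge L-1=\Lambda-1$.

If $k/2\le r\le k$, put $y=\log_2(r/(d+2))$, so that $1+m_1\ge y$. We have $dy/k\le1$: this is clear for $d=0$, and otherwise $dy/k\le(d/k)\log_2(k/d)\le1$. Therefore

$$1+\mathcal E(k,r)\ge\frac rk(2d+y)\ge h+y-1=\Lambda-\log_2(d+2)-1.$$

The claim follows because $d\le h\le\Lambda$.

If $r<k/2$, apply Theorem 1 with $\lceil k/2\rceil$ in place of $r$. The junior types alone have $\lceil k/2\rceil(2\lfloor k/2\rfloor+1)=k(k+1)/2$ members. Hence $1+\mathcal E(k,r)\ge h=\Lambda-\log_2r$, and $r\le h\le\Lambda$. ∎

### A.3 Sampling Teams

In Sections A.3–A.5, fix a market with $n_x\ge r$ for all $x$, where $r\le2k$. We use only the teams of positive weight in Lemma A.1. By splitting a team into several copies, which we treat as distinct, we may assume that $\lambda_a\le1$. The *mass* of a family of teams is $\sum\lambda_a|a|$, summed over the family. The total mass is $N$.

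When $a_x>0$, the *margin* of $a$ at $x$ is

$$s_x(a)=n_x-a_x+1\in[1,n_x].$$

It is the number of individuals of type $x$ that other teams must hire to make $a$ infeasible.

To *sample a family at rate* $p\in(0,1)$, divide it into groups, each of total weight at most $1/p$. Independently in each group, draw at most one team, choosing $a$ with probability $p\lambda_a$. Unless stated otherwise, each group is a single team.

For a drawn team $a$ with $a_x>0$, let $Y$ be the sum of $b_x$ over the other drawn teams $b$ with $b_x\le a_x$. Say that $a$ *overflows at* $x$ if $Y\ge s_x(a)$. The definition has the following consequence.

> **(O)** If a set of drawn teams uses more than $n_x$ individuals of type $x$, then a member of the set with the largest $a_x$ overflows at $x$.

**Lemma A.2.** *Conditional on being drawn, $a$ overflows at $x$ with probability at most*

$$\frac{4p}{(1-p)^2}\,\frac{a_x}{s_x(a)}.$$

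*Proof.* Conditionally, $Y$ is a sum of independent variables with values in $[0,a_x]$, one for each other group. Its mean is at most $pn_x$, so its variance is at most $pn_xa_x$.

If $a_x\ge(1-p)n_x/2$, Markov's inequality bounds the probability by $pn_x/s_x(a)\le2pa_x/((1-p)s_x(a))$.

Otherwise $s_x(a)-pn_x\ge(1-p)n_x/2$. Chebyshev's inequality then gives the bound $4pa_x/((1-p)^2n_x)$, and $n_x\ge s_x(a)$. ∎

Fix $\varepsilon\in(0,1)$. Say that $a$ *exhausts* $x$ if $a_x>0$ and $s_x(a)\le\varepsilon r$. This implies $a_x\ge(1-\varepsilon)n_x$. A team is *concentrated* if it exhausts some type, and *diffuse* otherwise. Let $W$ be the mass of the concentrated teams, so that the diffuse teams have mass $N-W$.

**Lemma A.3.** $\displaystyle N-W\le\frac{64k}{\varepsilon r}\,S.$

*Proof.* Sample the diffuse teams at rate $p=\varepsilon r/(32k)\le1/2$. By Lemma A.2, a drawn team overflows somewhere with probability at most $16pk/(\varepsilon r)=1/2$. By (O), the drawn teams that overflow nowhere form a packing. Its expected size is at least $p(N-W)/2$, and Lemma A.1 applies. ∎

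**Lemma A.4.** *If $r\le k$, then*

$$W\le(1-\varepsilon)^{-4}\left(h+2\varepsilon r+\frac{17k}{\varepsilon^2r}\right)S.$$

*Proof.* Assume $W>0$, and sample the concentrated teams at rate $p=\varepsilon^2r/(16k)$. A drawn team *survives* if it overflows only at types that it exhausts. By Lemma A.2, a drawn team survives with probability at least $1-16pk/(\varepsilon r)=1-\varepsilon$.

Two distinct teams *conflict* if one exhausts a type that the other uses. An overused type has at least two users, so by (O) any conflict-free set of survivors is a packing.

Let $D_a$ be the number of drawn teams that conflict with $a$. Order the drawn teams at random, and keep each survivor that precedes all the drawn teams it conflicts with. The result is conflict-free. By Lemma A.1 and the Cauchy–Schwarz inequality,

$$S\ge\mathbb E\sum_{a\text{ survives}}\frac{|a|}{1+D_a}\ge\frac{\big(\mathbb E\sum_{a\text{ survives}}|a|\big)^2}{\mathbb E\sum_{a\text{ drawn}}|a|(1+D_a)}\ge\frac{(1-\varepsilon)^2p^2W^2}{pW+kp^2Q},$$

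where $Q$ is the sum of $\lambda_a\lambda_b$ over ordered conflicting pairs of concentrated teams. Thus

$$W\le(1-\varepsilon)^{-2}\left(\frac1p+\frac{kQ}{W}\right)S.\tag{2}$$

It remains to bound $Q$. Let $F_x$ be the sum of $\lambda_aa_x$ over the teams that exhaust $x$, and $G_x$ the same sum over the other concentrated teams. Then $F_x+G_x\le n_x$ and $\sum_x(F_x+G_x)=W$.

The teams that exhaust $x$ have total weight at most $F_x/((1-\varepsilon)n_x)$. The other concentrated teams that use $x$ have total weight at most $G_x$. Hence

$$(1-\varepsilon)^2Q\le\sum_x\left(\frac{F_x^2}{n_x^2}+\frac{2F_xG_x}{n_x}\right)\le\frac Wr+2\sum_x\frac{F_xG_x}{F_x+G_x}\le\frac Wr+2W\beta(1-\beta),$$

where $\beta=\sum_xF_x/W$ and terms with $F_x+G_x=0$ are omitted. The last step is Jensen's inequality for $t\mapsto t(1-t)$, with weights $(F_x+G_x)/W$.

Each concentrated team has at most $k$ members, of whom at least $(1-\varepsilon)r$ belong to types it exhausts. So $(1-\varepsilon)r\le k\beta\le k$. The function $z\mapsto2z(k-z)/k$ has slope at most 2 on $[0,k]$, and its maximum on $[r,k]$ is $h$. It follows that $2k\beta(1-\beta)\le h+2\varepsilon r$. Substitute in (2), and use $1/p+k/r\le17k/(\varepsilon^2r)$. ∎

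### A.4 Why Doubling Is Optimal

The error $2\varepsilon r$ in Lemma A.4 is too large when $r$ is close to $k$. For that case we need two lemmas on weighted directed graphs.

Let $w_{ij}\ge0$ be given for distinct $i,j\in\{1,\dots,M\}$, where $M\ge1$. A set $I$ is *compatible* if $\sum_{i\in I\setminus\{j\}}w_{ij}<1$ for every $j\in I$. Let $\alpha\ge1$ be the largest size of a compatible set. Write $w(U)$ for the sum of $w_{ij}$ over ordered pairs of distinct elements of $U$. The first lemma is a weighted form of Turán's theorem.

**Lemma A.5.** *For every set $U$,*

$$w(U)\ge\sum_{\ell\ge1}(|U|-\ell\alpha)^+.$$

*In particular, if $w(U)\le D|U|$ with $D\ge0$, then $|U|\le(2D+1)\alpha$.*

*Proof.* We use induction on $|U|$. The inequality is trivial if $|U|\le\alpha$. Otherwise, let $I$ be an inclusion-minimal maximizer of $|I|-w(I)$ among subsets of $U$. It is nonempty, since a singleton has value 1.

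Removing any $j\in I$ strictly lowers the value, so $\sum_{i\in I\setminus\{j\}}(w_{ij}+w_{ji})<1$. Hence $I$ is compatible and $|I|\le\alpha$. Adding any $j\in U\setminus I$ does not raise the value, so $\sum_{i\in I}(w_{ij}+w_{ji})\ge1$. Therefore

$$w(U)\ge|U\setminus I|+w(U\setminus I)\ge(|U|-\alpha)+\sum_{\ell\ge1}(|U|-\alpha-\ell\alpha)^+,$$

which is the claim.

The trapezoid rule overestimates the integral over $[0,\infty)$ of the convex function $t\mapsto(|U|-t\alpha)^+$. So the sum in the statement is at least $|U|^2/(2\alpha)-|U|/2$. This gives the last assertion. ∎

**Lemma A.6.** *Let $0<\eta\le1/100$. Suppose that numbers $s_1,\dots,s_M\ge1$ satisfy $\max_is_i\le2^L\min_is_i$ and*

$$\sum_{j\ne i}w_{ij}s_j\le s_i+d\quad\text{for every }i.\tag{3}$$

*Then*

$$\frac M\alpha\le\frac{2d^++L}{1-6\eta}+\frac7{\eta^2}.$$

*Proof.* Divide the indices into three sets:

$$U_1=\{i:s_i\le\eta d^+\},\quad U_2=\{i:\eta d^+<s_i\le d^+/\eta\},\quad U_3=\{i:s_i>d^+/\eta\}.$$

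The first two are empty if $d\le0$. By (3), $w(U_1)\le(1+\eta)d^+|U_1|$ and $w(U_2)\le2\eta^{-2}|U_2|$. Lemma A.5 gives

$$\frac{|U_1|+|U_2|}{\alpha}\le2(1+\eta)d^++\frac4{\eta^2}+2.$$

Put $m=|U_3|$ and $R=m/\alpha$. It suffices to prove that $R\le L/(1-6\eta)$ whenever $R>2/\eta^2$.

Relabel $U_3$ as $1,\dots,m$ so that the numbers $t_i=\ln s_i$ are nondecreasing. Then $t_m-t_1\le T$, where $T=L\ln2$. Since $e^{-|t_i-t_j|}\le s_j/s_i$, condition (3) yields

$$Z:=\sum_{i\ne j\in U_3}w_{ij}e^{-|t_i-t_j|}\le(1+\eta)m.\tag{4}$$

We bound $Z$ from below by applying Lemma A.5 to every window of scales. For $t\le t'$,

$$e^{-(t'-t)}=\int_{-\infty}^{t}\int_{t'}^{\infty}e^{u-v}\,dv\,du.$$

Let $U_{uv}=\{i\in U_3:u\le t_i\le v\}$. This is a block of consecutive indices, so it contains exactly $(|U_{uv}|-\ell\alpha)^+$ pairs of the form $(i,i+\ell\alpha)$. Using the identity, then Lemma A.5, then the identity again,

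$$Z=\iint_{u\le v}e^{u-v}\,w(U_{uv})\,dv\,du\ \ge\ \sum_{\ell\ge1}\ \sum_{i=1}^{m-\ell\alpha}e^{-(t_{i+\ell\alpha}-t_i)}.\tag{5}$$

Let $J=\lceil1/\eta\rceil$. For $\ell\le J$, the inner sum has $m-\ell\alpha\ge(1-\eta)m$ terms, because $R>2/\eta^2$. Also $\sum_i(t_{i+\ell\alpha}-t_i)\le\ell\alpha T$, since each gap $t_{j+1}-t_j$ is counted at most $\ell\alpha$ times. By Jensen's inequality, the inner sum is at least $(1-\eta)m\,\theta^\ell$, where

$$\theta=\exp\left(-\frac{T}{(1-\eta)R}\right).$$

Combining (4) and (5),

$$\theta+\theta^2+\dots+\theta^J\le\frac{1+\eta}{1-\eta}.$$

If $\theta\ge1/2$, the left-hand side is at least $2\theta(1-2^{-J})\ge2\theta(1-\eta)$. So in all cases

$$2\theta\le\frac{1+\eta}{(1-\eta)^2}\le2^{5\eta}.$$

Taking logarithms gives $L\ge(1-5\eta)(1-\eta)R\ge(1-6\eta)R$. ∎

### A.5 Proof of Theorem 3

We bound $N/S$ in two cases.

**Case 1: $d\ge\eta^3k$.** Here $r\le k$. Also $h\ge\eta^3k$, since either $h=k/2$ or $h\ge d$. Lemmas A.3 and A.4 with $\varepsilon=\eta^4$ give

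$$\frac NS\le(1-\eta^4)^{-4}\left(h+2\eta^4r+\frac{81k}{\eta^8r}\right)\le\left(1+3\eta+\frac{82}{\eta^{11}r}\right)h.$$

Since $h\le\Lambda$, this is sufficient.

**Case 2: $d<\eta^3k$.** Here $r>(1-\eta^3)k$. Take $\varepsilon=\eta^3$. Lemma A.3 gives

$$N-W\le128\,\eta^{-3}S.\tag{6}$$

If $W=0$ we are done, so assume $W>0$.

Assign to each concentrated team $a$ one type $x$ that it exhausts, called its *home*. Let $s(a)=s_x(a)$ be its margin at home. The number of its members of other types satisfies

$$0\le|a|-a_x\le k-(n_x+1-s(a))\le s(a)+d-1.\tag{7}$$

Two facts follow. First, $\max(1,1-d)\le s(a)\le r$, so any two home margins differ by a factor of at most $2^L$. Second, $|a|-a_x\le\eta^3(r+k)\le3\eta^3r$, so all the other margins of $a$ are at least $r/2$.

Group the concentrated teams by home. Each group has weight at most $1/(1-\varepsilon)$, so we may sample at rate $p=1-\eta$. Now say that a drawn team *survives* if it does not overflow away from home. By Lemma A.2, a drawn team fails to survive with probability at most

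$$\frac4{\eta^2}\cdot\frac{3\eta^3r}{r/2}=24\eta.$$

The expected total size of the survivors is thus at least $(1-25\eta)W$. Fix a draw with survivors $a^1,\dots,a^M$, where

$$kM\ge(1-25\eta)W.\tag{8}$$

Their homes $x_1,\dots,x_M$ are distinct. Put $s_i=s(a^i)$ and $w_{ij}=a^i_{x_j}/s_j$ for $i\ne j$. By (7), the hypotheses of Lemma A.6 hold.

Every compatible set $I$ is a packing. Indeed, suppose that it overuses a type $x$. By (O), some $j\in I$ overflows at $x$, and $x=x_j$ because $a^j$ survives. The other members of $I$ then use at least $s_j$ individuals of this type, which contradicts compatibility.

Each survivor has at least $(1-\eta^3)r\ge(1-\eta)k$ members. Lemma A.1 therefore gives $S\ge(1-\eta)k\alpha$. With (8) and Lemma A.6,

$$\frac WS\le\frac1{1-26\eta}\left(\frac{2d^++L}{1-6\eta}+\frac7{\eta^2}\right).$$

In the present case $h=2rd^+/k\ge2(1-\eta)d^+$. Hence

$$\frac WS\le\frac{\Lambda}{1-33\eta}+\frac1{\eta^3}\le(1+50\eta)\Lambda+\frac1{\eta^3}.$$

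Adding (6) completes the proof. ∎

### A.6 Proof of Proposition 4

Take the weights of Lemma A.1, without splitting teams. Let

$$f=\sum_a(\lambda_a-\lfloor\lambda_a\rfloor)|a|,\qquad g=\sum_a(\lceil\lambda_a\rceil-\lambda_a)|a|.$$

Then $f+g\le k|\mathcal X|$. If $g\ge|\mathcal X|$, rounding down gives a packing of size $N-f\ge N-(k-1)|\mathcal X|$.

If $g<|\mathcal X|$, round up. The total excess demand for individuals is the integer $g$. Deleting a team that uses an overused type lowers it by at least one. After at most $g$ deletions we have a packing, of size at least $N+g-kg\ge N-(k-1)|\mathcal X|$.

This proves the first statement. Since $|\mathcal X|\le N/r$, the upper bound on $\mathcal E(k,r)$ follows.

For the lower bound, take a single type with $N\equiv-1\pmod k$ members, where $r\le N\le r+k-1$. As $r\ge k$, we have $N\ge2k-1$. Let $\Phi_a=|a|-1$, so that each team shares a rent of 1. In a stable outcome, every team has a member who pays a positive rent, and any other team with a free seat would recruit her. So either there is only one team, or all teams are full. Hence $S\le N-(k-1)\le r$, and $(N-S)/S\ge(k-1)/r$. ∎

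### A.7 Proof of Theorem 5

(i) Suppose first that $r\ge2k$, and put $y=(k-1)/(r-k+1)\le1$. Proposition 4 gives $y/2\le\mathcal E(k,r)\le y$. Also $\Lambda=\log_2(1+y)$ lies between $y$ and $y/\ln2$. This proves both bounds.

Now suppose that $r\le2k$. Then $\Lambda\ge\log_2(4/3)$, because $h\ge1$ if $r=1$ and $L\ge\log_2(4/3)$ otherwise. The upper bound follows from Theorem 3 with $\eta=1/100$.

For the lower bound, Corollary 2 gives $\mathcal E(k,r)\ge\Lambda/2$ when $\Lambda\ge12$. When $\Lambda<12$, monotonicity and Proposition 4 give $\mathcal E(k,r)\ge\mathcal E(k,2k)\ge1/4\ge\Lambda/48$.

(ii) Since $\Lambda\to\infty$, eventually $r\le2k$. Corollary 2 gives $\liminf\mathcal E/\Lambda\ge1$. Since also $r\to\infty$, Theorem 3 gives $\limsup\mathcal E/\Lambda\le1+50\eta$ for every $\eta\in(0,1/100]$. Letting $\eta\to0$ proves the claim. ∎
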